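# The Minimax Regret for Gaussian Density Estimation under Positive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line Gaussian density estimation in a curved space. In each of $T$ trials the learner predicts a point $\theta_t$, receives an instance $x_t$ from a ball of radius $r\le\pi/2$, and incurs loss $\frac12d(\theta_t,x_t)^2$. The ball and the horizon are known. On the unit sphere of any dimension $n\ge T$ we show that the minimax regret is
$$\tfrac12\,y\,r\tan r+O\Big(\frac{r^2}{1+y}\Big),\qquad\text{where}\quad (y-1)e^y+1=\frac{2T}{\sec^2r+(\tan r)/r},\quad y\ge0 .$$
The implied constant is absolute, and at $r=\pi/2$ the formula is read as a limit. It passes from the Euclidean $\ln T-\ln\ln T$ law for small $r$ to $\frac\pi2\sqrt T+O(1)$ on the hemisphere. The upper bound holds in every complete CAT(1) space. For spheres of fixed dimension $n\ge2$ we prove a lower bound whose leading constant already exceeds the Euclidean one.

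## 1 Introduction

A learner and an adversary play the following game in a metric space. In trial $t$ the learner announces a mean $\theta_t$. The adversary answers with an instance $x_t$ at distance at most $r$ from a fixed center, and the learner pays $\frac12d(\theta_t,x_t)^2$. After $T$ trials the total payment is compared with that of the best single mean. The difference is the *regret*.

Takimoto and Warmuth [14] solved this game in Euclidean space. Its value does not depend on the dimension, and equals
$$\tfrac12r^2\big(\ln T-\ln\ln T+O(\ln\ln T/\ln T)\big).$$
Koolen, Malek and Bartlett [10] solved the corresponding games on the simplex and for Mahalanobis losses. These solutions rely on the value of each subgame being a quadratic function of the sum of the instances. On a sphere there is no such sum. For $r>\pi/4$ the losses on a spherical cap are not even geodesically convex.

In this paper we determine how much of the dimension-free Euclidean guarantee survives when the curvature may be as large as $1$. For $0<r<\pi/2$ let
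$$\beta=\frac12\Big(\frac1{\cos^2r}+\frac{\tan r}{r}\Big),$$
and define $y\ge0$ and $V_T(r)$ by
$$(y-1)e^y+1=\frac T\beta,\qquad V_T(r)=\tfrac12\,y\,r\tan r. \tag{1}$$
At $r=\pi/2$ we use the limiting values $y=0$ and $V_T=\frac\pi2\sqrt T$.

We give an adversary that forces regret $V_T(r)-O(r^2/(1+y))$ on the sphere $S^n$ with $n\ge T$. We also give a learner with regret at most $V_T(r)+O(r^2/(1+y))$ in every complete CAT(1) space. Both constants are absolute. So the value of the game on these spheres is known to within a bounded amount for all $T$ and all $r\le\pi/2$ at once. Three special cases are worth recording.

1. For fixed $r<\pi/2$ the error vanishes as $T$ grows, and the value is
$$\tfrac12r\tan r\,\big(\ln T-\ln\ln T-\ln\beta+O_r(\ln\ln T/\ln T)\big). \tag{2}$$
Curvature turns $r^2$ into $r\tan r$ and adds a constant term, but the $-\ln\ln T$ term remains.
2. For $r=\pi/2-\lambda/\sqrt T$ with $\lambda>0$ fixed, the value is asymptotic to $\frac{\pi y}{4\lambda}\sqrt T$, where $(y-1)e^y+1=2\lambda^2$.
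3. For $r=\pi/2$ the value is $\frac\pi2\sqrt T+O(1)$.

Our adversary uses a new direction in every trial. The Euclidean guarantee also fails in low dimension. On $S^n$ with $n\ge2$ fixed, we show that the regret is at least
$$\Big(\frac{nr^2}{2(1+(n-1)r\cot r)}-o(1)\Big)\ln T .$$
This coefficient exceeds $r^2/2$, and for $r<\pi/2$ it tends to $\frac12r\tan r$ as $n$ grows.

We do not determine the exact coefficient in fixed dimension. Also, our learner computes a regularized mean of all past instances in every trial. We do not know whether a learner that stores only a few points can do as well.

## 2 On-line density estimation in a curved space

On the unit sphere $S^n\subset\mathbf R^{n+1}$ with geodesic distance $d$, the Gaussian with mean $\theta$ has density proportional to $\exp(-\frac12d(\theta,x)^2)$. By symmetry the normalizer does not depend on $\theta$. The negative log-likelihood is therefore $\frac12d(\theta,x)^2$ plus a constant.

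More generally, let $(M,d)$ be a complete CAT(1) space [3]. This means that points at distance less than $\pi$ are joined by geodesics, and that geodesic triangles of perimeter less than $2\pi$ are no thicker than triangles in $S^2$ with the same side lengths. Fix $o\in M$ and let $\mathcal X=\{x: d(o,x)\le r\}$. A learner is a function $\hat\theta:\mathcal X^*\to M$, and it predicts $\theta_t=\hat\theta(x_1,\dots,x_{t-1})$. The minimax regret is
$$R_T(M,r)=\inf_{\hat\theta}\ \sup_{x_1,\dots,x_T\in\mathcal X}\Big(\frac12\sum_{t=1}^Td(\theta_t,x_t)^2-\inf_{u\in M}\frac12\sum_{t=1}^Td(u,x_t)^2\Big).$$
A curvature bound $K>0$ and a radius $X$ reduce to this case by taking $r=X\sqrt K$ and dividing the regret by $K$.

We use the notation
$$\bar d=\min(d,\pi),\qquad\langle u,v\rangle=\cos\bar d(u,v),\qquad g(c)=\tfrac12\arccos^2c,\qquad \ell(u,x)=g(\langle u,x\rangle).$$
On a sphere, $\langle\cdot,\cdot\rangle$ is the inner product and $\ell$ is the loss. In general $\ell\le\frac12d^2$, with equality when $d\le\pi$. Our learner stays within distance $\pi/2$ of $o$, so it suffices to bound its regret with respect to $\ell$.

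Put $w(d)=d/\sin d$. Then $g'(\cos d)=-w(d)$, so $g$ is decreasing and convex on $[-1,1]$. On $[0,1]$ it is smooth, and $1\le-g'\le\pi/2$ there.

Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise. We have not optimized them.

## 3 Difference from earlier work on curved spaces

Earlier logarithmic regret bounds in curved spaces assume convexity along geodesics. Wang, Tu, Hong, Wu and Shi [15] analyze gradient descent for strongly geodesically convex losses, with constants that depend on a lower curvature bound. Paris [11] treats geodesically exp-concave losses, with a bound proportional to a dimension parameter. Sahinoglu and Shahrampour [12] obtain curvature-independent bounds on Hadamard manifolds, which for our loss give $2r^2(1+\ln T)$. Our setting differs in two ways.

1. We assume no bound on the dimension, no lower bound on the curvature, and no geodesic convexity of the losses.
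2. We seek the value of the game rather than its order of growth. To our knowledge, the leading constant had not been determined under positive curvature.

The off-line problem is well studied. Sturm [13] treats barycenters and variance inequalities in nonpositive curvature, and Yokota [16] treats barycenters in CAT(1) balls of radius less than $\pi/2$. Further variance inequalities and bounds for i.i.d. samples appear in [2, 4, 7].

The first two assertions of Lemma 3 below, existence and quadratic growth, belong to this line of work. Lemma 2 is a form of Berestovskii's theorem that the cone over a CAT(1) space is CAT(0) [3]. An averaged cosine inequality like (8) appears in [17]. We prove the versions that we need. The additional ingredient for the on-line game is (7), which tracks how the growth depends on the regularizer and on the position of the minimizer.

Near the hemisphere our game resembles a game with linear losses on a Euclidean ball. Abernethy, Bartlett, Rakhlin and Tewari [1] solved that game. We borrow their idea of playing in a direction from which the learner gains nothing, and our recurrence degenerates to their square-root schedule at $r=\pi/2$. Logarithmic regret for linear losses with a bias is studied in [5, 9]. The backward recurrence, and shrinkage towards the center by a horizon-dependent amount, follow [14]. The telescoping argument is the usual one for regularized leaders [6].

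## 4 A strategy for the learner

Until Corollary 1 we assume $0<r<\pi/2$. Put
$$\kappa=r\cot r,\qquad b=r^2+\kappa^2+\kappa=w(r)^2+\kappa .$$
Then
$$0<\kappa<1,\qquad \cos r\le\kappa\le\tfrac\pi2\cos r,\qquad 1+\kappa\le b\le4,\qquad b-r^2\le2\kappa,\qquad \beta=\frac b{2\kappa^2}\ge1 .$$
Both players use the following sequence.

**Definition 1.** *Let*
$$N_T=\kappa T,\qquad N_{k-1}=\sqrt{N_k^2+b}-\kappa\quad(1\le k\le T).$$
*Put $a_k=N_k-\kappa k$, $\ \delta_k=a_{k-1}-a_k$ and $Y=2\kappa N_0/b$. The game is* long *if $Y\ge32$, and* short *otherwise.*

We will show that the value of the game is close to
$$V^*=\frac{r^2N_0}b=\tfrac12\,Y\,r\tan r ,$$
and then that $Y$ is close to $y$. Write $\eta(N)=\min(\kappa/N,\,1/N^2)$.

**Lemma 1.**

*(a) $0<\delta_k\le\min(\sqrt b,\ b/(2N_k))$, $\ a_T=0$, and $a_0=N_0\le\sqrt{bT}$.*

*(b) $\sum_{k=0}^{T-1}\kappa/N_k\le4Y$.*

*(c) In a long game, $\kappa N_0\ge16$, $\ \kappa/2\le N_k-N_{k-1}\le\kappa$, and $\sum_{j>k}N_j^{-2}\le2/(\kappa N_k)$.*

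*(d) In every game,*
$$a_{T-1}+\sum_{k=0}^{T-1}\eta(N_k)=O\Big(\frac1{1+Y}\Big),\qquad\sum_{k=0}^{T-1}\frac1{2N_k}\le\frac{N_0}b+O\Big(\frac1{1+Y}\Big).$$

**Proof.** We have
$$\delta_k=\sqrt{N_k^2+b}-N_k=\frac b{N_{k-1}+\kappa+N_k},\qquad 2N_k\delta_k+\delta_k^2=b .$$
Since $N_k\ge a_k\ge0$, it follows that $a_{k-1}^2\le a_k^2+b$. This gives (a).

Since $N_{k+1}\le N_k+\kappa$ and $\sum_k\delta_k=N_0$,
$$\sum_{k=0}^{T-1}\frac1{2(N_k+\kappa)}\le\frac{N_0}b. \tag{3}$$
For $k<T$ we have $N_k\ge\sqrt{1+\kappa}-\kappa>1/3$, so $N_k+\kappa\le4N_k$. This gives (b).

In a long game $\kappa N_0\ge16b$. By induction $N_{k-1}\ge N_0$, so $\delta_k\le b/N_0\le\kappa/2$. As $N_k-N_{k-1}=\kappa-\delta_k$, the bounds on the increments follow. Comparison with an integral bounds the sum in (c).

The first part of (d) follows from (a) and (b) in a short game. In a long game it follows from (c) and $a_{T-1}=\delta_T\le b/N_0\le2/Y$. The second part follows from (3), because $1/N_k-1/(N_k+\kappa)\le\kappa/N_k^2\le3\eta(N_k)$. □

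The next lemma replaces vector addition.

**Lemma 2.** *For $u,v\in M$ and $\alpha,\alpha'\ge0$ there is a point $\zeta\in M$ such that, for all $x\in M$,*
$$\alpha\langle u,x\rangle+\alpha'\langle v,x\rangle\le\sqrt{\alpha^2+\alpha'^2+2\alpha\alpha'\langle u,v\rangle}\ \langle\zeta,x\rangle .$$

**Proof.** Let $D=\bar d(u,v)$, $A=\bar d(u,x)$ and $A'=\bar d(v,x)$. The case $D=0$ is trivial. If $D=\pi$, then $\cos A+\cos A'\le0$, and we take for $\zeta$ the point with the larger weight.

Otherwise, rescale so that $(\alpha,\alpha')=(\sin(D-s),\sin s)$ with $0\le s\le D$. The square root is then $\sin D$. Let $\zeta$ be the point at distance $s$ from $u$ on the geodesic to $v$. If $A+A'+D<2\pi$, no distance is truncated, and the claim is the CAT(1) comparison inequality.

Suppose $A+A'+D\ge2\pi$. If $A+s\le\pi$, we use $\cos A'\le\cos(A+D)$. The left side is then at most
$$\sin(D-s)\cos A+\sin s\cos(A+D)=\sin D\cos(A+s)\le\sin D\,\langle\zeta,x\rangle .$$
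The case $A'+D-s\le\pi$ is symmetric. In the remaining case $\cos A\le-\cos s$ and $\cos A'\le-\cos(D-s)$, so the left side is at most $-\sin D$. □

We use this to shrink a point $m$ towards the center. Let $\rho=\bar d(o,m)$ and $0\le\epsilon\le1$, and put
$$\varphi(\epsilon)=\sqrt{1-(1-\epsilon)^2\sin^2\rho}-(1-\epsilon)\cos\rho\ \ge0 .$$
With weights $1-\epsilon$ on $m$ and $\varphi(\epsilon)$ on $o$, the square root in Lemma 2 equals $1$. Hence $\varphi(\epsilon)\ge\epsilon$, and there is a point $m^\epsilon$ with
$$\langle m^\epsilon,x\rangle\ge(1-\epsilon)\langle m,x\rangle+\varphi(\epsilon)\langle o,x\rangle\qquad\text{for all }x\in M. \tag{4}$$

**Lemma 3.** *Let $x_1,\dots,x_k\in\mathcal X$ with $k\ge0$, let $a>0$, and put*
$$F(u)=\sum_{i=1}^k\ell(u,x_i)+a(1-\langle u,o\rangle),\qquad N=\kappa k+a,\qquad\Lambda=\frac{b\kappa k+r^2a}{2N^2}.$$
*Then $F$ has a minimizer $m$, and $\rho=d(o,m)\le r$. Define $s\in[0,r]$ by $\cos s=\cos r/\cos\rho$. There is an $H>0$ such that*
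$$F(u)\ge F(m)+H(1-\langle u,m\rangle)\quad\text{for all }u\in M, \tag{5}$$
$$H\cos\rho\ge2N/\pi, \tag{6}$$
$$\frac{s^2}{2H}\le\frac{r^2}{2N}-\Lambda(1-\cos\rho). \tag{7}$$

**Proof.** *Existence.* Given $u,v$ with $\bar d(u,v)=D$, take $\zeta$ from Lemma 2 with weights $\frac12,\frac12$, and let $\epsilon=1-\cos(D/2)$. By (4), for $x\in\mathcal X$,
$$\langle\zeta^\epsilon,x\rangle\ge\tfrac12\langle u,x\rangle+\tfrac12\langle v,x\rangle+\epsilon\langle o,x\rangle .$$
Since $g$ is convex and decreasing, $F(\zeta^\epsilon)\le\frac12F(u)+\frac12F(v)-a\epsilon$. Every minimizing sequence is therefore Cauchy, and a minimizer $m$ exists.

Suppose $\langle m,o\rangle\le0$. Then $\varphi(\epsilon)\ge\sqrt\epsilon$, and (4) gives $F(m^\epsilon)\le F(m)+k\epsilon g(0)-a\sqrt\epsilon$. This is impossible for small $\epsilon$. So $\rho<\pi/2$, and each $d_i=d(m,x_i)$ is less than $\pi$.

*Growth.* Put
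$$w_i=w(d_i),\qquad W=\sum_iw_i,\qquad H=\sum_iw_i\cos d_i+a\cos\rho .$$
Apply Lemma 2 to $m$ and $u$ with weights $1$ and $\epsilon$. As $\epsilon\downarrow0$, the resulting point satisfies
$$\langle\zeta,x\rangle\ge\langle m,x\rangle+\epsilon\big(\langle u,x\rangle-\langle u,m\rangle\langle m,x\rangle\big)-O(\epsilon^2).$$
Since $F(\zeta)\ge F(m)$, the first-order terms give
$$\sum_iw_i\langle u,x_i\rangle+a\langle u,o\rangle\le H\langle u,m\rangle. \tag{8}$$
Convexity of $g$ gives $\ell(u,x_i)\ge\ell(m,x_i)-w_i(\langle u,x_i\rangle-\cos d_i)$. Together with (8), this proves (5).

Taking $u=o$ in (8) gives
$$H\cos\rho\ge W\cos r+a. \tag{9}$$
Thus $H>0$. Since $W\ge k$, we obtain (6). Since $H\le W+a$, we obtain $\rho\le r$.

*Proof of (7).* Regard $d\cot d$ as a function of $w(d)$, for $0\le d<\pi$. Its slope is $-\lambda(d)$, where
$$\lambda(d)=\frac{d-\sin d\cos d}{\sin d-d\cos d}.$$
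The numerator and denominator vanish at $0$, and the ratio of their derivatives is $2\sin d/d$, which decreases. So $\lambda$ decreases and the function is convex. Moreover $\lambda:=\lambda(s)\ge\lambda(\pi/2)=\pi/2$.

The tangent line at $s$ and inequality (9) give, respectively,
$$H\ge ks\cot s-\lambda\,(W-kw(s))+a\cos\rho,$$
$$H\ge ks\cot s+\cos s\,(W-kw(s))+a/\cos\rho .$$
Averaging with weights proportional to $\cos s$ and $\lambda$ removes $W$:
$$H\ge ks\cot s+\frac a{\cos\rho}\cdot\frac{\lambda+\cos s\cos^2\rho}{\lambda+\cos s}.$$
The last fraction is at least $s^2/r^2$. Indeed, $\cos s\sin^2\rho\le2(\cos s-\cos r)\le2(r-s)$, and so
$$r^2(\lambda+\cos s\cos^2\rho)-s^2(\lambda+\cos s)\ge\lambda(r^2-s^2)-2s^2(r-s)\ge0 .$$
For $s>0$ we conclude that
$$\frac H{s^2}\ge\frac{\kappa k}{\kappa s\tan s}+\frac a{r^2\cos\rho}.$$
The inequality between the harmonic and arithmetic means, with weights $\kappa k/N$ and $a/N$, now gives
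$$\frac{Ns^2}H\le\frac{\kappa k}N\,\kappa s\tan s+\frac aN\,r^2\cos\rho. \tag{10}$$
This also holds trivially for $s=0$.

Finally, the derivative of $s\tan s$ with respect to $\cos\rho$ is $(w(s)+\cos s)/\cos r$. The variable $s$ increases with $\cos\rho$, and
$$(w(s)+\cos s)'=\frac{\cos s\,(\sin s\cos s-s)}{\sin^2s}\le0 .$$
So $s\tan s$ is concave in $\cos\rho$. Its tangent at $\cos\rho=1$ gives $\kappa s\tan s\le r^2-b(1-\cos\rho)$. Substituting this into (10) proves (7). □

The learner predicts with the minimizer, shrunk by the amount $1/H$.

**Lemma 4.** *In the setting of Lemma 3, let $\epsilon=\min(1,1/H)$ and $\theta=m^\epsilon$. Then $d(o,\theta)\le\pi/2$, and for every $x\in\mathcal X$,*
$$\ell(\theta,x)\le\inf_u\big(F(u)+\ell(u,x)\big)-F(m)+\frac{r^2}{2N}-\Lambda(1-\cos\rho)+2r^2\eta(N).$$

**Proof.** By (4), $\langle\theta,o\rangle\ge0$, which is the first claim.

For $u\in M$ write $d=\bar d(m,x)$ and $e=\bar d(u,m)$. Since $de\le\pi^2<12$,
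$$H(1-\cos e)+\frac{d^2}{2H}\ge2d\sin\frac e2\ge de-\frac{de^3}{24}\ge de-\frac{e^2}2 .$$
Also $\ell(u,x)\ge\frac12(d-e)^2$. By (5), the quantity $F(u)+\ell(u,x)-F(m)$ is at least $(1-1/H)d^2/2$. It is also nonnegative. Hence
$$\inf_u\big(F(u)+\ell(u,x)\big)-F(m)\ge(1-\epsilon)\ell(m,x). \tag{11}$$

Next, $\varphi(0)=0$, $\ \varphi'(0)=1/\cos\rho$, and $-\sin^2\rho/\cos^3\rho\le\varphi''\le0$. So $c=\varphi(\epsilon)\cos r/\epsilon$ satisfies
$$\cos r\le c\le\cos s,\qquad\cos s-c\le\frac{\epsilon r^2}{2\cos^2\rho}.$$
By (4) and the convexity of $g$,
$$\ell(\theta,x)\le(1-\epsilon)\ell(m,x)+\epsilon g(c). \tag{12}$$

We bound $g(c)-s^2/2$ in two ways. It is at most $(r^2-s^2)/2\le r^2\cos s$, because $1-s^2/r^2\le2(1-2s/\pi)\le2\cos s$. It is also at most $\frac\pi2(\cos s-c)$. By (6), $\epsilon/\cos\rho\le\pi/(2N)$. Therefore
$$\epsilon g(c)\le\frac{s^2}{2H}+r^2\min\Big(\frac{\pi\kappa}{2N},\frac{\pi^3}{16N^2}\Big)\le\frac{s^2}{2H}+2r^2\eta(N).$$
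Combining this with (7), (11) and (12) proves the lemma. □

**Theorem 1.** *Let $M$ be a complete CAT(1) space and $0<r<\pi/2$. There is a learner whose regret on every sequence in $\mathcal X^T$ is at most $V^*+O(r^2/(1+Y))$.*

**Proof.** Choose positive numbers $\tilde a_0,\dots,\tilde a_{T-1}$. In trial $k+1$, predict as in Lemma 4, using the $k$ past instances and $a=\tilde a_k$. Denote the corresponding objects by $F_k,m_k,\tilde N_k,\Lambda_k$. Put $z_k=1-\langle m_k,o\rangle\in[0,r^2/2]$.

We have $F_0(m_0)=z_0=0$. For $1\le k<T$, evaluation at $m_k$ gives
$$\inf_u\big(F_{k-1}(u)+\ell(u,x_k)\big)\le F_k(m_k)+(\tilde a_{k-1}-\tilde a_k)z_k .$$
Lemma 3 with $a\downarrow0$ shows that the infimum of $\sum_{t\le T}\ell(\cdot,x_t)$ is approached within $\mathcal X$. So $\inf_u(F_{T-1}(u)+\ell(u,x_T))$ exceeds that infimum by at most $\tilde a_{T-1}r^2/2$. Summing Lemma 4 over the trials bounds the regret by
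$$\frac{r^2\tilde a_{T-1}}2+\sum_{k=0}^{T-1}\Big(\frac{r^2}{2\tilde N_k}+2r^2\eta(\tilde N_k)\Big)+\sum_{k=1}^{T-1}(\tilde a_{k-1}-\tilde a_k-\Lambda_k)z_k. \tag{13}$$

In a short game take $\tilde a_k=a_k$. Then $\Lambda_k\ge r^2/(2N_k)$, so $\delta_k-\Lambda_k\le\kappa/N_k$. By Lemma 1(b), the last sum in (13) is at most $2r^2Y=O(r^2)$. Lemma 1(d) handles the other terms.

In a long game take
$$\tilde a_k=\max\Big(a_{T-1},\ a_k-4\kappa N_0\sum_{j>k}N_j^{-2}\Big).$$
By Lemma 1(c), $a_k-8\le\tilde a_k\le a_k\le N_0$, and hence $N_k/2\le\tilde N_k\le N_k$. Therefore
$$\Lambda_k=\frac b{2\tilde N_k}-\frac{(b-r^2)\tilde a_k}{2\tilde N_k^2}\ \ge\ \max\Big(0,\ \delta_k-\frac{4\kappa N_0}{N_k^2}\Big)\ \ge\ \tilde a_{k-1}-\tilde a_k .$$
So the last sum in (13) is nonpositive. Moreover $\tilde a_{T-1}=a_{T-1}$ and $\eta(N_k)=N_k^{-2}$, so that
$$\frac1{\tilde N_k}\le\frac1{N_k}+16\eta(N_k),\qquad\eta(\tilde N_k)\le4\eta(N_k).$$
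Lemma 1(d) again completes the proof. □

## 5 A strategy for the adversary and the minimax regret

Let $M=S^n$ with $n\ge T$, and let $o,e_1,\dots,e_T$ be orthonormal. Put
$$\nu_k=N_k/\kappa,\qquad B=2\beta=1+\tan^2r+1/\kappa .$$
Definition 1 becomes
$$\nu_T=T,\qquad(\nu_{k-1}+1)^2=\nu_k^2+B. \tag{14}$$
Also $\nu_k\ge k$, $\ B/\nu_0=2/Y$, and $V^*=(r\tan r)\,\nu_0/B$.

The adversary builds unit vectors $v_t$ orthogonal to $o$. Write $S_k=v_1+\dots+v_k$ and $p_k=\|S_k\|^2/\nu_k^2$, so that $p_0=0$ and $p_k\le1$. In trial $t$ it plays
$$v_t=\frac{S_{t-1}}{\nu_{t-1}}\pm\sqrt{1-p_{t-1}}\;e_t,\qquad x_t=(\cos r)\,o+(\sin r)\,v_t, \tag{15}$$
with the sign chosen so that $\pm\langle\theta_t,e_t\rangle\le0$.

**Theorem 2.** *Let $0<r<\pi/2$ and $n\ge T$. Against any learner on $S^n$, the instances (15) give regret at least $V^*-O(r^2/(1+Y))$.*

**Proof.** Put
$$c(p)=\sqrt{\cos^2r+p\sin^2r},\qquad G(p)=g(c(p)),\qquad E(p)=1+(B-1)p,\qquad q=p_T .$$

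*The trajectory.* By (15),
$$\|S_t\|^2=(1+2/\nu_{t-1})\|S_{t-1}\|^2+1. \tag{16}$$
Using (14), we can rewrite this as
$$p_t=p_{t-1}+\frac{E(p_{t-1})}{\nu_t^2},\qquad\text{that is,}\qquad E(p_t)=E(p_{t-1})\Big(1+\frac{B-1}{\nu_t^2}\Big). \tag{17}$$
In particular $p_t$ increases, and it does not depend on the signs.

In a short game, $\sum_{k<T}1/\nu_k=O(1)$ by Lemma 1(b). So (16) gives
$$t\le\|S_t\|^2=O(t),\qquad 1/T\le q=O(1/T). \tag{18}$$
In a long game, $\frac12\le\nu_t-\nu_{t-1}\le1$ and $\sum_{j>t}\nu_j^{-2}\le2/\nu_t$ by Lemma 1(c). So $E(q)\le e^{2B/\nu_0}\le2$, and
$$q-p_t\le4/\nu_t,\qquad Bq\le8/Y. \tag{19}$$

*The loss of the learner.* The choice of sign and the Cauchy–Schwarz inequality give $\langle\theta_t,x_t\rangle\le c(p_{t-1})$. So the learner pays at least $G(p_{t-1})$ in trial $t$.

We compare $G$ with the function $\Gamma(p)=E(p)^{B/(2(B-1))}$, for which the sum telescopes. By (17), Bernoulli's inequality and (14),
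$$\frac{\Gamma(p_t)}{\Gamma(p_{t-1})}\ge\sqrt{1+B/\nu_t^2}=\frac{\nu_{t-1}+1}{\nu_t}.$$
Thus $\nu_t\Gamma(p_t)-\nu_{t-1}\Gamma(p_{t-1})\ge\Gamma(p_{t-1})$. Summing over $t$ gives
$$\sum_{t=1}^T\big(\Gamma(q)-\Gamma(p_{t-1})\big)\ge\nu_0. \tag{20}$$

Let $\psi=\ln(-g')$, which is smooth on $[0,1]$. Differentiation gives
$$-G'(p)=e^{-J(p)}\,\frac{r\tan r}B\,\Gamma'(p),$$
where
$$J(p)=\big[\psi(\cos r)-\psi(c(p))\big]+\frac12\ln\frac{1+p\tan^2r}{E(p)}+\frac{\ln E(p)}{2(B-1)} .$$
Let $\omega=\max_{[0,q]}J$. Since $J(0)=0$, we have $\omega\ge0$. By (20),
$$\sum_{t=1}^T\big(G(p_{t-1})-G(q)\big)\ge e^{-\omega}V^*\ge V^*-\omega V^*. \tag{21}$$

In a short game we bound the three terms of $J$ separately. The first is $O(c(p)-\cos r)=O(\sqrt p)$, the second is nonpositive, and the third is at most $p/2$. So $\omega=O(T^{-1/2})$ by (18). Lemma 1(a) gives $V^*\le r^2\sqrt T$, and hence $\omega V^*=O(r^2)$.

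In a long game we use a cancellation. The derivatives of the three terms at $p=0$ are
$$\frac1{2\kappa}-\frac12,\qquad-\frac1{2\kappa},\qquad\frac12 ,$$
so $J'(0)=0$. We claim that $J''\le O(\kappa B^2)$ on $[0,1]$.

- For the first term this follows from $|c'|\le\kappa B$ and $|c''|\le\kappa B^2$.
- The second term has derivative $-1/\big(2\kappa(1+p\tan^2r)E(p)\big)$. Its second derivative is therefore at most $B/\kappa$, and this is at most $\kappa B^2$ because $\kappa^2B=b\ge1$.
- The third term is concave.

By (19), $\omega=O(\kappa/Y^2)$. Since $V^*=r^2Y/(2\kappa)$, we get $\omega V^*=O(r^2/Y)$.

In both cases, (21) shows that the learner pays at least $TG(q)+V^*-O(r^2/(1+Y))$.

*The off-line loss.* Consider the unit vector
$$u=\frac{(\cos r)\,o+(\sin r)\,S_T/T}{c(q)},$$
and put $\mu_t=\langle S_T,v_t\rangle/T$. By (15),
$$T\mu_t=(1+\nu_{t-1}p_{t-1})\prod_{j=t}^{T-1}\Big(1+\frac1{\nu_j}\Big)>0. \tag{22}$$
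The $\mu_t$ have average $q$, and
$$\langle u,x_t\rangle=c(q)+\frac{\sin^2r}{c(q)}(\mu_t-q)\in[0,1].$$
Expand $g$ around $c(q)$. The linear terms cancel, so
$$\sum_{t=1}^T\ell(u,x_t)\le TG(q)+O(\Delta),\qquad\Delta=\frac{\sin^4r}{c(q)^2}\sum_{t=1}^T(\mu_t-q)^2 .$$
It remains to show that $\Delta=O(r^2/(1+Y))$.

In a short game, (18), (22) and $\nu_{t-1}\ge t-1$ give $\mu_t=O(1/T)$. Also $c(q)^2\ge\sin^2r/T$. So $\Delta=O(r^2)$.

In a long game, (14), (19) and (22) give
$$\mu_t=\frac{1+\nu_{t-1}p_{t-1}}{\nu_t}\prod_{j=t+1}^T\sqrt{1+\frac B{\nu_j^2}}=\Big(q+O\Big(\frac1{\nu_t}\Big)\Big)\Big(1+O\Big(\frac B{\nu_t}\Big)\Big).$$
Since $Bq\le1$ and $B\le\nu_t$, this is $q+O(1/\nu_t)$. As $c(q)\ge\cos r$,
$$\Delta=O\Big(\frac{\sin^2r\,\tan^2r}{\nu_0}\Big)=O\Big(\frac{r^2B}{\nu_0}\Big)=O\Big(\frac{r^2}Y\Big).\qquad\square$$

The last step is to solve the recurrence approximately.

**Lemma 5.** *With $y$ as in (1), $\ |Y-y|=O\big(1/(\beta(1+Y))\big)$.*

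The proof is in the appendix. We can now state the main result.

**Corollary 1.** *There is an absolute constant $C$ such that the following holds for all $T\ge1$ and $0<r\le\pi/2$. For every complete CAT(1) space $M$ and every center $o$,*
$$R_T(M,r)\le V_T(r)+\frac{Cr^2}{1+y}.$$
*For every $n\ge T$,*
$$\big|R_T(S^n,r)-V_T(r)\big|\le\frac{Cr^2}{1+y}.$$

**Proof.** Let $r<\pi/2$. By Lemma 5, the numbers $1+Y$ and $1+y$ agree up to an absolute factor. Since $1/\beta\le2\kappa^2$, the lemma also gives
$$|V^*-V_T(r)|=\frac{r^2}{2\kappa}|Y-y|=O\Big(\frac{\kappa r^2}{1+y}\Big).$$
Now apply Theorems 1 and 2.

For the hemisphere, fix $T$ and let $r'\uparrow\pi/2$. The corresponding $y$ is asymptotic to $\sqrt{2T/\beta}$, so $V_T(r')\to\frac\pi2\sqrt T$. The lower bound follows because $R_T$ is monotone in the radius. For the upper bound, move each instance at most $\pi/2-r'$ towards $o$, and pass it to the learner for radius $r'$. Since $\ell$ is $\pi$-Lipschitz, this changes the regret with respect to $\ell$ by at most $2\pi T(\pi/2-r')$, which tends to $0$. □

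For fixed $r<\pi/2$, taking logarithms in (1) gives $y+\ln(y-1)=\ln(T/\beta-1)$ for large $T$, and (2) follows. For $r=\pi/2-\lambda/\sqrt T$ we have $T/\beta\to2\lambda^2$ and $\tan r\sim\sqrt T/\lambda$. This gives the second case listed in the introduction.

## 6 A lower bound for spheres of fixed dimension

In fixed dimension the adversary runs out of new directions. We instead use random instances drawn from $2n$ fixed points.

We need the van Trees inequality [8] in the following form. Consider a smooth family of positive distributions on a finite set, with parameter $\mu\in\mathbf R^n$. Suppose that $\mu$ has a smooth, compactly supported prior density whose Fisher information has finite trace $J_0$. Suppose also that, on the support of the prior, the Fisher information of one observation has trace at most $I_0$. Then every estimator based on $k$ observations satisfies
$$\mathbf E\|\hat\mu-\mu\|^2\ge\frac{n^2}{kI_0+J_0}.$$

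**Theorem 3.** *For fixed $n\ge2$ and $0<r\le\pi/2$,*
$$\liminf_{T\to\infty}\frac{R_T(S^n,r)}{\ln T}\ge\frac{nr^2}{2(1+(n-1)r\cot r)}>\frac{r^2}2 .$$

**Proof.** By monotonicity in $r$ and continuity of the bound, we may assume $r<\pi/2$. Let $o,e_1,\dots,e_n$ be orthonormal. For small $\mu\in\mathbf R^n$, let $v=\pm e_i$ with probability $(1\pm n\mu_i)/(2n)$, and let $x=(\cos r)o+(\sin r)v$. Then $\mathbf Ev=\mu$ and $\mathbf Evv'=I/n$. The Fisher information has trace $\sum_in/(1-n^2\mu_i^2)$.

Let $L_\mu(\theta)=\mathbf E\,\ell(\theta,x)$, and use normal coordinates at $o$. At $o$, the function $\ell(\cdot,x)$ has gradient $-rv$ and Hessian $vv'+\kappa(I-vv')$. So $L_\mu$ has gradient $-r\mu$ and Hessian $hI$ there, where $h=(1+(n-1)\kappa)/n$. By the implicit function theorem, $L_\mu$ has a critical point $\xi(\mu)$ near $o$, and the derivative of $\xi$ at $\mu=0$ is $(r/h)I$. By Jensen's inequality,
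$$L_0(\theta)\ge g(\langle\theta,o\rangle\cos r)>L_0(o)\qquad\text{for }\theta\ne o. \tag{23}$$

Fix $0<\epsilon<1$. Choose an open coordinate ball $\Omega$ about $o$ that is small enough for two conditions to hold on it. First, the Hessian of $L_\mu$ is at least $(1-\epsilon)hI$ for all small $\mu$. Second, the local inverse $\chi$ of $\xi$ is defined and is $(1+\epsilon)h/r$-Lipschitz. Put $\chi=0$ outside $\Omega$. If $\mu_0>0$ is small enough, then for all $\|\mu\|\le\mu_0$ and all $\theta\in S^n$,
$$L_\mu(\theta)-L_\mu(\xi(\mu))\ge\frac{(1-\epsilon)r^2}{2(1+\epsilon)^2h}\,\|\chi(\theta)-\mu\|^2. \tag{24}$$
On $\Omega$ this follows from strong convexity. Outside $\Omega$, the left side is bounded below by a positive constant, by (23) and compactness, while the right side tends to $0$ with $\mu_0$.

Shrink $\mu_0$ so that $I_0\le(1+\epsilon)n^2$. Draw $\mu$ from a prior on $\|\mu\|\le\mu_0$ of the kind described above, and then draw the instances independently. Compare the learner with $\xi(\mu)$, and apply the van Trees inequality to each estimator $\chi(\theta_{k+1})$. By (24), the expected regret is at least
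$$\frac{(1-\epsilon)r^2}{2(1+\epsilon)^2h}\sum_{k=0}^{T-1}\frac1{(1+\epsilon)k+J_0/n^2}.$$
Divide by $\ln T$, let $T\to\infty$, and then let $\epsilon\to0$. □

## A Proof of Lemma 5

Let $A_k=\nu_k-k$, so that $A_T=0$ and $A_0=\nu_0=\beta Y$. We show that the quantity
$$I_k=(\nu_k-\beta)\,e^{A_k/\beta}$$
is almost conserved by the recurrence (14).

Fix $k$, and write $\nu=\nu_k$, $\ \delta=A_{k-1}-A_k$ and $\epsilon=\delta/\beta$. Then $\nu_{k-1}=\nu+\delta-1$ and $2\nu\delta+\delta^2=2\beta$. Hence
$$\nu\epsilon=1-\frac{\delta\epsilon}2,\qquad\beta\epsilon=\delta,\qquad\delta\epsilon\le2,\qquad\epsilon\le\sqrt2 .$$
Expanding the exponential, we get
$$\begin{aligned}
e^{-A_k/\beta}(I_{k-1}-I_k)&=(\nu-\beta)(e^\epsilon-1)+(\delta-1)e^\epsilon\\
&=\Big(1-\delta-\frac{\delta\epsilon}2\Big)\Big(1+\frac\epsilon2\Big)+(\delta-1)(1+\epsilon)+O\big((1+\delta)\epsilon^2\big)\\
&=-\frac\epsilon2+O\big((1+\delta)\epsilon^2\big)=O(\epsilon).
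\end{aligned}$$
Since $\epsilon\, e^{A_k/\beta}\le e^{A_{k-1}/\beta}-e^{A_k/\beta}$, summing over $k$ gives $|I_0-I_T|=O(e^Y-1)$.

Let $\Phi(x)=(x-1)e^x+1$. Then $I_0=\beta(\Phi(Y)-1)$ and $I_T=T-\beta=\beta(\Phi(y)-1)$. Therefore
$$|\Phi(Y)-\Phi(y)|=O\big((e^Y-1)/\beta\big). \tag{25}$$
On the other hand, $\Phi'(x)=xe^x$ and $y\ge0$, so
$$|\Phi(Y)-\Phi(y)|\ge\tfrac12Ye^{Y-1}\min(1,|Y-y|).$$
Since $(1-e^{-Y})/Y\le2/(1+Y)$, there is an absolute constant $C_1$ with
$$\min(1,|Y-y|)\le\frac{C_1}{\beta(1+Y)} .$$
If the right side is less than $1$, the lemma follows. Otherwise $\beta$ and $Y$ are at most $C_1$. Then (25) shows that $y$ is bounded by an absolute constant as well, and the lemma holds with a larger constant. □
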